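# An Exact Criterion for Joint Reasoning Shortcuts in Generic Sparse Concept-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Concept-based Model that learns its ***concepts*** and its ***inference layer*** from labels alone can fit the data with unintended concepts. We determine when such ***joint reasoning shortcuts*** (JRSs) exist in sparse models, where each concept reads $d$ patches of the input. Receptive fields are learned and may overlap. We assume deterministic labels, full support, and a learner of the same size as the ground truth. We also assume generic ground-truth concepts: randomly perturbed tables over sufficiently large patches. With high probability, and for every inference layer, JRSs are absent exactly when three conditions hold. The receptive fields are distinct, no two values of a concept are interchangeable, and no nontrivial value symmetry of the inference layer is confined to concepts that share a patch. Under the first two conditions, we describe all JRSs and count them in closed form.

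A second theorem treats deep models, including binary ones, with bounded fan-out and well-separated receptive fields of at least logarithmic size. For almost all tables, one binary label identifies the wiring, concepts and rules of every layer among models with the same widths and fan-ins.

## 1 Introduction

Concept-based Models (CBMs) first extract discrete concepts from the input and then infer a label from them [1]. Their explanations are useful only if the learned concepts mean what the user thinks they mean. Labels alone do not ensure this. Even with a known inference layer, a model may learn a ***reasoning shortcut*** (RS): wrong concepts that yield right labels [2].

Bortolotti et al. [3] asked when concepts and inference layer can be ***identified together***, and called the failures joint reasoning shortcuts. They reduced identifiability, under an extremality assumption, to the vanishing of a sum over all deterministic models. This leaves open which tasks make the sum vanish. Unsupervised mitigations did little in their experiments, apart from one used throughout: giving each concept extractor its own object. That remedy needs a segmentation, and it is unavailable when several concepts depend on the same part of the input. They also left general networks for future work.

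We replace the segmentation by a ***sparsity budget***. Each concept may read any $d$ patches, and the learner chooses which ones. Overlap creates a new kind of shortcut. If the label is the XOR of two concepts that share a patch, both can flip whenever that patch shows a chosen pattern. We call such modifications ***twists***. Our main result is that, for generic concepts and apart from two elementary degeneracies, twists are the only shortcuts.

**Contributions**: For a learner of the correct size, we prove the following.

1. For generic concepts over large patches, we give a necessary and sufficient condition for the absence of JRSs, valid for every inference layer (Corollary 3.5).
2. Outside the two degeneracies, we classify and count all JRSs, and show that nearly optimal models are close to twists (Theorem 3.4).
3. For deep models with bounded fan-out and large, separated receptive fields, we identify every layer for almost all tables (Theorem 3.7). A number of uniformly drawn examples polynomial in the model size suffices (Corollary 4.2).

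## 2 Preliminaries

**Sparse CBMs**. An input $x\in[Q]^n$ consists of $n$ patches. A sparse CBM has $k$ concepts with values in $[q]$, where $q\ge2$. Each concept has a ***receptive field*** of $d\ge1$ patches and is computed by an arbitrary table $f_v$ on that field. The inference layer is an arbitrary function $\beta:[q]^k\to\mathcal Y$. The learner knows $k$, $q$ and $d$, and learns the fields, the tables and $\beta$. A table may ignore patches, so smaller fields are included.

**Data generation**. Labels come from a ground-truth sparse CBM with fields $S_v$, tables $g_v$ and inference layer $\beta^*$, also called the ***knowledge***. Concepts are thus determined by the input and labels by the concepts, as in [3]. Inputs have full support. A model is therefore ***optimal***, in the sense of maximum likelihood, exactly when $\beta(f(x))=\beta^*(g(x))$ for all $x$. Error rates are measured under the uniform distribution.

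**Example 2.1.** Let $n=3$, $S_1=\{1,2\}$ and $S_2=\{2,3\}$, and let both concepts be digits. Suppose the label is $g_1+g_2\bmod 10$. For any function $t$, the concepts $g_1+t(x_2)$ and $g_2-t(x_2)$, taken modulo 10, give the same label. This construction fails if the label is the integer sum.

## 3 Reasoning Shortcuts in Sparse CBMs

We use a smoothed model of perception.

**Assumption 3.1** (Generic concepts). The entries of the tables $g_1,\dots,g_k$ are drawn independently, and each entry takes each value with probability at least $\rho>0$.

For instance, one may start from arbitrary tables and redraw each entry uniformly with probability $q\rho$. The tables are drawn once and then fixed. No randomness is assumed for the knowledge.

### 3.1 Intended Semantics and Twists

**Definition 3.2** (Intended semantics, after [3]). A ***relabeling*** reorders the concepts, permutes the values of each concept, and adjusts the tables that read them so as to undo these changes. A model has the intended semantics if it is a relabeling of the ground truth. A JRS is an optimal model without the intended semantics.

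Two distinct values of a concept are ***twins*** if replacing one by the other never changes $\beta^*$. A ***symmetry*** is a tuple $\tau=(\tau_1,\dots,\tau_k)$ of permutations of $[q]$ such that
$$\beta^*(\tau_1(z_1),\dots,\tau_k(z_k))=\beta^*(z)\qquad\text{for all }z\in[q]^k.$$
The symmetries form a group $\Gamma$. For a set $W$ of patches, let $\Gamma_W$ be the subgroup that moves only concepts reading all of $W$:
$$\Gamma_W=\{\tau\in\Gamma:\ \tau_v=\mathrm{id}\text{ whenever }W\not\subseteq S_v\}.$$
In particular, $\Gamma_\emptyset=\Gamma$.

**Definition 3.3** (Twist). A twist is a map $x\mapsto h^x\in\Gamma$ whose component $h_v^x$ depends only on $x_{S_v}$. It acts on concepts by $(h\cdot g)_v(x)=h_v^x(g_v(x))$.

Twists form a group under pointwise composition. Every twisted model $(h\cdot g,\beta^*)$ is sparse and optimal.

### 3.2 Theoretical Analysis

The main theorem gives the converse. All proofs are in Appendix A.

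**Theorem 3.4** (Classification). *There is an absolute constant $C$ with the following property. Let $\Lambda=(n\rho^{-k})^{Cd}$ and $Q\ge\Lambda^d$. Under Assumption 3.1, with probability at least $1-e^{-\sqrt Q}$, the following hold simultaneously for all $\beta^*$.*

*(a) If $\beta^*$ has twins, or two ground-truth fields coincide, then JRSs exist.*

*In all other cases:*

*(b) The optimal models are exactly the relabelings of the twisted models $(h\cdot g,\beta^*)$.*

*(c) The number of JRSs is*
$$k!\,(q!)^k\Big(\prod_{\emptyset\ne W\subseteq[n]}|\Gamma_W|^{(Q-1)^{|W|}}-1\Big).$$

*(d) A model with label error $\eta\le1/\Lambda$ has, after a relabeling, the fields $S_v$ and the inference layer $\beta^*$. Moreover, for some twist $h$,*
$$\Pr_x[f(x)\ne(h\cdot g)(x)]\le\Lambda\,(\eta+Q^{-1/8}).$$

The size condition asks for $O(d^2(k\log(1/\rho)+\log n))$ bits per patch. No concept needs a patch of its own, and any number of concepts may share a patch. Since $\Gamma_W\subseteq\Gamma_{\{u\}}$ for $u\in W$, parts (a) and (c) give an exact criterion.

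**Corollary 3.5** (Identifiability). *On the event of Theorem 3.4, there are no JRSs if and only if the fields are distinct, $\beta^*$ has no twins, and $\Gamma_{\{u\}}$ is trivial for every patch $u$.*

Part (b) also shows that, outside the two degeneracies, every JRS is a relabeled ordinary RS. Learning the inference layer and the fields adds no further ambiguity.

### 3.3 Deep Models

The size condition above is unsuitable for hidden layers, whose inputs may be single bits. We treat that regime separately, with random tables at every level.

A ***deep CBM*** has layers of widths $n=w_0,w_1,\dots,w_L=1$, where $L\ge2$. Inputs and hidden concepts take values in $[q]$. The last unit is the label, and $2\le|\mathcal Y|\le q$. A unit $v$ in layer $\ell$ applies a table to a field $S_v$ of $d_\ell$ units in layer $\ell-1$. Write $d=\max_\ell d_\ell$. Definition 3.2 applies with relabelings in every hidden layer.

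**Assumption 3.6** (Sparse wiring). For some integer $m\ge1$ and $\theta=\lceil6m\log_q(10nq)\rceil$, the ground-truth wiring satisfies:

1. Every input and hidden unit is read by at least one and at most $m$ units.
2. Every fan-in satisfies $d_\ell\ge5m^2\theta$.
3. Distinct units $v,j$ of a layer satisfy $|S_v\setminus S_j|\ge2\theta$.

**Theorem 3.7** (Identifiability at every depth). *Fix a wiring satisfying Assumption 3.6, and let $\eta_0=1/(2nq^{2d})$. For all but a $2^{-n}$ fraction of the ground-truth tables, every deep CBM with the same widths and fan-ins and with label error below $\eta_0$ has the intended semantics.*

The competing model may have any wiring and any tables. We first prove the claim for competitors with pseudorandom tables. We then show that the remaining competitors are too few to imitate more than a tiny fraction of ground truths.

## 4 Practical Solutions

From here on, the ground truth lies outside the exceptional sets constructed in the proofs.

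**Probabilistic models**. In a probabilistic CBM, the wiring is fixed, each table entry is a distribution, and units sample their values independently given their inputs. This is the probabilistic-logic semantics of [4] with learned rules. It creates no shortcuts where there were none.

**Proposition 4.1.** *In the JRS-free case of Corollary 3.5, and in the setting of Theorem 3.7, every probabilistic model of the same size that attains maximum likelihood is deterministic and has the intended semantics.*

**Finite samples**. Identification of a deep model does not require observing all $q^n$ inputs.

**Corollary 4.2.** *In Theorem 3.7, let the label be binary and flipped independently with probability $\nu<1/2$. Given at least*
$$\frac{4nq^{2d}}{(1-2\nu)^2}\Big(n^2+nq^d\ln q+\ln\frac1\delta\Big)$$
*independent examples with uniform inputs, every minimizer of the training error has the intended semantics with probability at least $1-\delta$.*

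Such a model is correct on every input. Up to relabeling, it also responds correctly to every intervention on its concepts.

**Choosing a mitigation**. For distinct fields and knowledge without twins, Corollary 3.5 leaves only the groups $\Gamma_{\{u\}}$ to remove. Adding a task intersects each of them with the symmetry group of that task. An auxiliary task therefore removes all JRSs exactly when all these intersections are trivial. Symmetries involving concepts with no common patch can be left in place.

## 5 Case Studies

We apply the theorems to three questions. These studies are analytical.

**Q1: Which tasks tolerate overlap?** In the setting of Theorem 3.4, take two concepts whose fields share $r$ patches, with $0\le r<d$.

| Knowledge | Structure | Number of JRSs |
|---|---|---|
| Integer sum | No twins, trivial $\Gamma$ | $0$ |
| Disjunction of two bits | No twins, trivial $\Gamma$ | $0$ |
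| Sum modulo $q$ | No twins, $q$ symmetries | $2(q!)^2(q^{Q^r-1}-1)$ |
| Parity of the sum, $q\ge3$ | Twins | Positive |

A symmetry of a sum must add a constant to one argument and subtract it from the other. Modulo $q$, every constant works. Over the integers, only zero preserves the range of digits. For disjunction, the only negative example $(0,0)$ must be fixed.

Thus the modular task in Example 2.1 goes from no JRSs to exponentially many in $Q$ as soon as one patch is shared. The integer task has none, even when the fields differ in a single patch.

**Q2: Which deep architectures are covered?** Take circular convolutional wiring with stride $s$, kernel size $ms$ and untied tables. End with $ms$ concepts, all read by the label, so that $n=ms^L$. Assumption 3.6 holds whenever $s\ge5m\theta$. Such a stride exists at every depth, because $\theta$ grows logarithmically in $s$. For fixed $m$ and $q$, the least such stride is $O(\log n)$, and the sample bound is then polynomial in $n$.

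The two theorems also combine. Let the inputs of a network from Theorem 3.7 be concepts extracted as in Theorem 3.4, with distinct fields and at most $4m^2\theta$ concepts per patch. By Lemma A.6, the network's function has no twins and all its groups $\Gamma_{\{u\}}$ are trivial. Corollary 3.5 identifies the extracted concepts and that function. Theorem 3.7 then identifies the remaining layers.

**Q3: Can the assumptions be dropped?** Without sparsity, $d=n$ and all fields coincide, so JRSs exist whenever $k\ge2$. With one spare concept, a learner can replace $g_v$ by the pair $(t,\ g_v+t\bmod q)$ for any table $t$ on $S_v$. Some genericity is needed too. If both digits of an integer sum depend only on shared patches and all digit pairs occur, their minimum and maximum form a JRS.

## 6 Related Work

**Reasoning shortcuts**. Marconato et al. [2] characterize RSs under fixed knowledge, and [3] introduces JRSs and intended semantics. The survey [5] lists mitigation at low annotation cost as an open problem. Wang et al. [6] allow an unknown rule but classify separate instances. Takemura et al. [7] and Xu [8] study RSs through value symmetries of known rules, and our $\Gamma$ is a componentwise symmetry group in Xu's sense. For known disjoint fields, the role of twins goes back to the decomposition of switching functions [9]. To our knowledge, no earlier result classifies the optimal models when the fields overlap and both the fields and the rule are learned.

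**Relation to identifiability**. Sparse tasks [10, 11] and winner-take-all bottlenecks [12] identify latent factors from entangled inputs, given a rich family of tasks. We use one task and constrain the extractor instead. SPARLING [13] identifies local motifs from end-to-end error, assuming sparse activations and non-overlapping motifs. Network identifiability is known for specific activations [14, 15] and for shallow Kolmogorov–Arnold networks [16]. In Theorem 3.7, competing units are arbitrary tables. Random hierarchy models, which are provably learnable by layerwise training [17], are tree-structured. Our wiring has overlaps and is unknown, but we give no efficient algorithm.

**Proof techniques**. Lemma A.2 adapts the minimax proof of the dense model theorem [18, 19]. Lemma A.3 uses a random base point as in coboundary expansion [20], and the exactness step borrows local minimality from [21]. The last step of Theorem 3.7 is a counting argument in the tradition of Shannon [22].

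## 7 Conclusion

For generic concepts over large patches and a learner of the correct size, the existence of JRSs depends only on the knowledge and on which concepts share patches. For almost all deep models with the wiring of Assumption 3.6, sparsity removes JRSs at every depth.

**Limitations**. Natural images need not satisfy Assumption 3.1, and the bounds deteriorate as $\rho$ decreases. We prove that twins and coinciding fields cause JRSs, but do not classify those JRSs. Theorem 3.7 requires shrinking widths and large constants, and it does not certify a given structured network. Both theorems assume the model size is known, and neither says that gradient descent finds an optimum.

## A Theoretical Material

### A.1 Pseudorandomness of generic concepts

Put $K=\rho^{-k}$ and $\varepsilon=Q^{-1/8}$. Note that $K\ge q^k>k$. We write $a\lesssim b$ for $a\le(nK)^{cd}b$, where $c$ is an absolute constant independent of $C$. The constant $C$ is chosen last.

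Define the weights
$$\omega_{v,z}(x)=\frac{\mathbf 1[g_v(x)=z]}{P(g_v(x)=z)},$$
where $P$ refers to the draw of the tables. Then $\mathbf 1[g_v=z]\le\omega_{v,z}\le\rho^{-1}\mathbf 1[g_v=z]$.

A ***slice*** $(W,s)$ is the set $\{x:x_W=s\}$, where $W$ is a possibly empty subset of some field. Probabilities and expectations on a slice are uniform. Let $A(W)=\{v:W\subseteq S_v\}$.

For a nonempty set $R$ of patches, a ***cylinder intersection*** is a subset of $[Q]^R$ of the form $\bigcap_{u\in R}E_u$, where membership in $E_u$ does not depend on $x_u$. There are at most $2^{|R|Q^{|R|-1}}$ of them. Let $\mathcal C_R$ be the convex hull of their indicators.

An ***$R$-test*** is a product of $[0,1]$-valued functions, each of which ignores some patch of $R$. Once the patches outside $R$ are fixed, an $R$-test lies in $\mathcal C_R$. By averaging, the bounds below for $\mathcal C_R$ therefore hold for $R$-tests too.

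**Lemma A.1.** *With probability at least $1-e^{-\sqrt Q}$, the following holds on every slice $(W,s)$. Let $I$ be a nonempty set of concepts for which $S_j\setminus W$ is the same nonempty set $R$. For all $z\in[q]^I$ and $\Psi_1,\dots,\Psi_q\in\mathcal C_R$,*
$$\Big|\mathbb E\Big[\Big(\prod_{j\in I}\omega_{j,z_j}-1\Big)\min_b\Psi_b\Big]\Big|\le\varepsilon.\tag{1}$$

*Proof.* The values of the product at the points of $[Q]^R$ are independent, have mean one, and lie in $[0,K]$.

Let $H=\lceil(2Kq/\varepsilon)^2\rceil$. Sampling from a convex combination shows that each $\Psi_b$ is within $H^{-1/2}$ in $L^1$ of an average of $H$ cylinder-intersection indicators. Substituting these averages changes the left side of (1) by at most $Kq/\sqrt H\le\varepsilon/2$.

There are at most $2^{qHdQ^{|R|-1}}$ tuples of such averages. For each, Hoeffding's inequality bounds the probability of a deviation above $\varepsilon/2$ by $2\exp(-Q^{|R|-1/4}/(2K^2))$. Since $H\le5K^4Q^{1/4}$, the union bound is at most $2\exp(-Q^{2/3})$ for large $C$. Finally, there are at most $k(Q+1)^d(q+1)^k=\exp(O(\log^2Q))$ choices of $(W,s,I,z)$. ∎

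We fix tables satisfying (1). Taking all $\Psi_b$ equal gives (1) for any single test. The next lemma uses the behavior of a learned concept on $\{g_v=z\}$ to assign it a value at every input, as if $g_v$ had been $z$ there.

**Lemma A.2.** *Fix a slice with $|W|<d$, a concept $v\in A(W)$ and a value $z$. Let $R=S_v\setminus W$. For every $f:[Q]^R\to[q]$ there is $\tilde f:[Q]^R\to[q]$ such that, for all $b\in[q]$ and $\phi\in\mathcal C_R$,*
$$\mathbb E\big[\mathbf 1[\tilde f=b]\,\phi\big]\le\mathbb E\big[\omega_{v,z}\mathbf 1[f=b]\,\phi\big]+2\varepsilon.\tag{2}$$

*Proof.* Consider the game in which a minimizer picks a probability kernel $\kappa(b\mid x)$, and a maximizer picks a value $b$ and a cylinder-intersection indicator $\phi$. The payoff is $\mathbb E[(\kappa(b\mid x)-\omega_{v,z}\mathbf 1[f=b])\phi]$.

A mixed strategy $\lambda$ of the maximizer defines $\Psi_b=\sum_\phi\lambda(b,\phi)\phi$. This lies in $\mathcal C_R$ because $0\in\mathcal C_R$. The minimizer's best response has payoff
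$$\mathbb E\min_b\Psi_b-\mathbb E[\omega_{v,z}\Psi_f]\le\mathbb E\big[(1-\omega_{v,z})\min_b\Psi_b\big]\le\varepsilon.$$
By the minimax theorem, one kernel achieves payoff at most $\varepsilon$ against all $(b,\phi)$.

Draw the values $\tilde f(x)$ independently from this kernel. Some test loses more than a further $\varepsilon$ with probability at most $q\,2^{dQ^{|R|-1}}\exp(-2\varepsilon^2Q^{|R|})<1$. ∎

### A.2 Correction on a slice

Throughout this subsection, the fields are distinct and $\beta^*$ has no twins. We use three consequences.

First, if $\beta\circ\sigma=\beta^*$ for some $\beta$ and componentwise maps $\sigma_v:[q]\to[q]$, then every $\sigma_v$ is a permutation. Two values with the same image would be twins.

Second, $\Gamma_{S_v}$ is trivial. Its elements move only concept $v$, so a nontrivial one would produce twins.

Third, on any slice, let $\phi_v$ be a function of $x_{S_v}$ with values in $[0,1/\rho]$ for each $v\in A=A(W)$. Then, for all values $z_j$,
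$$\Big|\mathbb E\Big[\prod_{v\in A}\phi_v\,\Big(\prod_{j\notin A}\omega_{j,z_j}-1\Big)\Big]\Big|\le kK\varepsilon.\tag{3}$$
To see this, note that for $j\notin A$ and $v\in A$ the set $S_j\setminus W$ is not contained in $S_v$, since otherwise $S_j\subseteq S_v$. In particular, it is nonempty. Group the concepts $j\notin A$ by $R=S_j\setminus W$, and replace the weights of each group by $1$, in order of decreasing $|R|$. At each step, the other factors form $K$ times an $R$-test. By (1), the step costs at most $K\varepsilon$.

Call $x\mapsto\tau^x$ a ***local map*** if $\tau^x$ is a $k$-tuple of maps $[q]\to[q]$ and $\tau_v^x$ depends only on $x_{S_v}$.

**Lemma A.3.** *Let $\tau$ be a local map on a slice with $|W|<d$. There is a twist $h$ with values in $\Gamma_W$, equal to the identity off the slice, such that on the slice:*

*(i) $\Pr[h\ne\tau]\lesssim\Pr[\tau\notin\Gamma_W]$.*

*(ii) For $v\in A(W)$ and $z,b\in[q]$, the set $\{x:h_v^x(z)=b\}$ is a disjoint union of at most $q^{d-1}$ cylinder intersections on $S_v\setminus W$.*

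*Proof.* Replace every non-bijective component of $\tau$ by the identity. This preserves locality and changes $\tau$ only where $\tau\notin\Gamma_W$. We then use the following claim.

*Claim.* Let $G$ be a subgroup of $\mathrm{Sym}(q)^k$, and let $n'\le n$. Suppose that $\tau:[Q]^{n'}\to\mathrm{Sym}(q)^k$ has components depending on sets $R_v$ of size at most $r$. Then some $G$-valued $h$, with components depending on the same sets, satisfies $\Pr[h\ne\tau]\le(2n+1)^r\delta$, where $\delta=\Pr[\tau\notin G]$.

For $r=0$, the map is constant. Keep it if it lies in $G$, and otherwise use the identity.

For $r\ge1$, draw a uniform base point $o$. Let $\tau^{(u)}$ be $\tau$ evaluated at $(x_1,\dots,x_u,o_{u+1},\dots,o_{n'})$. Put $t_0=\tau^{(0)}$ and $t_u=(\tau^{(u-1)})^{-1}\tau^{(u)}$, so that
$$\tau=t_0t_1\cdots t_{n'}.$$
Let $G_u\subseteq G$ be the subgroup moving only components $v$ with $u\in R_v$. The factor $t_u$ moves only those components. On average over $o$, we thus have $\Pr[t_0\notin G]=\delta$ and $\Pr[t_u\notin G_u]\le2\delta$.

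Correct $t_0$ as in the case $r=0$. For each value of $x_u$, apply the induction hypothesis to $t_u$ with the group $G_u$. Use the set $R_v\setminus\{u\}$ when $u\in R_v$, and the empty set otherwise. The corrected pieces assemble into a map with the required dependencies, because every component they move may depend on $x_u$.

The product of the corrected factors is $G$-valued. For some $o$, it differs from $\tau$ with probability at most $\delta+2n(2n+1)^{r-1}\delta\le(2n+1)^r\delta$. This proves the claim.

Apply the claim on the slice with $G=\Gamma_W$, and extend $h$ by the identity. The extension is a twist, because only concepts reading all of $W$ are moved. This proves (i).

For (ii), work on the slice and write $S_v\setminus W=\{u_1,\dots,u_r\}$. Set $h^{(0)}=h$. Let $p_i$ be $h^{(i-1)}$ evaluated with patch $u_i$ set to $1$, and let $h^{(i)}=p_i^{-1}h^{(i-1)}$. By induction, $h^{(i)}$ is local and takes values in $\Gamma_{W\cup\{u_1,\dots,u_i\}}$. Since $\Gamma_{S_v}$ is trivial, $h=p_1\cdots p_r$, where $p_i$ ignores $u_i$. Fixing the $r-1$ intermediate images of $z$ under the $v$-th components gives the required partition. ∎

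**Lemma A.4.** *Let $f$ be concept tables on the fields $S_v$. On a slice with $|W|<d$, put $A=A(W)$ and*
$$\gamma=\Pr[\beta^*(f_A,g_{A^c})\ne\beta^*(g)].$$
*There is a twist $h$ with values in $\Gamma_W$, equal to the identity off the slice, such that on the slice*
$$\sum_{v\in A}\Pr[f_v\ne(h\cdot g)_v]\lesssim\gamma+\varepsilon.$$

*Proof.* For $v\in A$ and $z\in[q]$, define $\tau_v^x(z)$ by applying Lemma A.2 to $f_v$. Set $\tau_j=\mathrm{id}$ for $j\notin A$. For $z\in[q]^k$ and $b\in[q]^A$, we claim that
$$\Pr[\tau_v(z_v)=b_v\text{ for all }v\in A]\le K\Pr[g=z,\ f_A=b]+3kK\varepsilon.\tag{4}$$
Write the left side as the expectation of a product of indicators. Replace them one at a time by $\omega_{v,z_v}\mathbf 1[f_v=b_v]$. The sets $S_v\setminus W$, for $v\in A$, are distinct and of equal size. The other factors therefore form $K$ times a test for (2), and each replacement costs at most $2K\varepsilon$. Inserting the remaining weights by (3) gives (4).

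Sum (4) over the pairs with $\beta^*(b,z_{A^c})\ne\beta^*(z)$. This yields $\Pr[\tau\notin\Gamma_W]\lesssim\gamma+\varepsilon$. Take $h$ from Lemma A.3, so that $\Pr[h\ne\tau]\lesssim\gamma+\varepsilon$.

Now fix $v\in A$ and $z\in[q]$. Sum (2) over $b$ and over the cylinder intersections in Lemma A.3(ii):
$$\mathbb E\big[\omega_{v,z}\mathbf 1[f_v=h_v(z)]\big]\ge\Pr[\tau_v(z)=h_v(z)]-2q^d\varepsilon.$$
Since $\mathbb E\,\omega_{v,z}\le1+\varepsilon$ and $\omega_{v,z}\ge\mathbf 1[g_v=z]$, we obtain
$$\Pr[g_v=z,\ f_v\ne h_v(z)]\le\Pr[h\ne\tau]+3q^d\varepsilon.$$
Summing over $v$ and $z$ proves the lemma. ∎

### A.3 Proof of Theorem 3.4

**Step (i): the degenerate cases**. By (1), concepts with a common field jointly take all possible values. In particular, each concept takes all $q$ values. Merging two twins therefore gives a JRS. If $S_j=S_v$ with $j\ne v$, replace $g_v$ by $g_v+g_j\bmod q$ and undo this in the inference layer. The new concept is not a function of any single ground-truth concept on that field. This proves (a).

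From now on, the fields are distinct and there are no twins. Let $(f,\beta)$ have label error $\eta\le1/\Lambda$.

**Step (ii): the fields**. Removing one weight at a time with (1) gives
$$\mathbb E\prod_j\omega_{j,z_j}\ge1-kK\varepsilon\qquad\text{for every }z\in[q]^k.\tag{5}$$
Suppose no learned field equals $S_v$. Choose $z,z'$ that differ only at $v$ and have different labels, and put
$$\phi=\mathbf 1[\beta(f)=\beta^*(z)]\prod_{j\ne v}\omega_{j,z_j}.$$
Splitting according to the value of $f$ writes $\phi/K$ as a sum of at most $K$ many $S_v$-tests. By (1), the expectations $\mathbb E[\omega_{v,z_v}\phi]$ and $\mathbb E[\omega_{v,z'_v}\phi]$ differ by at most $2K^2\varepsilon$. However, the first is at least $1-kK\varepsilon-K\eta$ by (5), and the second is at most $K\eta$. This is a contradiction for large $C$.

All $k$ ground-truth fields are therefore learned fields. Reorder the concepts to match.

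**Step (iii): the inference layer**. Take $W=\emptyset$ in (4), which does not involve the learned inference layer. Sum over the pairs with $\beta(b)\ne\beta^*(z)$. This gives $\Pr[\beta\circ\tau^x\ne\beta^*]\lesssim\eta+\varepsilon$, so this probability is less than one.

Hence $\beta\circ\sigma=\beta^*$ for some componentwise $\sigma$, whose components must be permutations. After a relabeling, $\beta=\beta^*$. Lemma A.4 with $W=\emptyset$ now proves (d).

**Step (iv): exactness**. Let $\eta=0$. Among all twists of $f$, choose one that minimizes $\sum_v\Pr[f_v\ne g_v]$, and call it $f$ again. It is still optimal. We show that $f=g$.

Let $e_i$ be the largest value of $\sum_{v\in A(W)}\Pr[f_v\ne g_v]$ on a slice with $|W|\le i$, and set $e_{-1}=0$. Consider a slice with $|W|=i$. A concept $j\notin A(W)$ has the same error there as on the slice fixing only $W\cap S_j$. This error is at most $e_{i-1}$. Since $f$ is optimal, $\gamma\le ke_{i-1}$.

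If $i<d$, take $h$ from Lemma A.4. Replacing $f$ by $h^{-1}\cdot f$ changes only concepts in $A(W)$, and only on this slice. By minimality, it cannot reduce their total error there. Hence
$$e_i\lesssim e_{i-1}+\varepsilon\qquad(0\le i<d).$$
For large $C$, it follows that $e_{d-1}\le(nK)^{O(d^2)}\varepsilon<1/(2kK)$.

Suppose $f_v(s)\ne g_v(s)$ for some table entry $s$. These two values are not twins, so some assignment $z$ to the other concepts gives them different labels. On the slice $(S_v,s)$, inequality (3) shows that the other ground-truth concepts equal $z$ with probability at least $1/(2K)$. Some other learned concept errs with probability at most $ke_{d-1}<1/(2K)$. The model therefore mislabels an input, a contradiction. This proves (b).

**Step (v): distinct twists give distinct concepts**. It suffices to show that $h\cdot g=g$ forces $h=\mathrm{id}$. Let $a_i$ be the largest value of $\Pr[h_v\ne\mathrm{id}]$ over slices with $|W|\le i$ and concepts $v\in A(W)$. Set $a_{-1}=0$.

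On a slice with $|W|=i$, we have $\Pr[h\notin\Gamma_W]\le ka_{i-1}$. For $i<d$, Lemma A.3 applied to $h$ gives $\tilde h$ with $\Pr[\tilde h\ne h]\lesssim a_{i-1}$. By part (ii) of that lemma and (1), for $v\in A(W)$,
$$\Pr[\tilde h_v(z)\ne z]\le\mathbb E\big[\omega_{v,z}\mathbf 1[\tilde h_v(z)\ne z]\big]+q^d\varepsilon\le K\Pr[\tilde h\ne h]+q^d\varepsilon.$$
The last step uses that $h_v(z)=z$ wherever $g_v=z$. Thus $a_i\lesssim a_{i-1}+\varepsilon$, and $ka_{d-1}<1$ for large $C$.

Every slice $(S_v,s)$ then contains a point where $h\in\Gamma_{S_v}=\{\mathrm{id}\}$. Since $h_v$ is constant on this slice, $h_v=\mathrm{id}$ everywhere.

**Step (vi): counting**. For an input $x$, let $W(x)=\{u:x_u\ne1\}$. List the inputs by nondecreasing $|W(x)|$. Consider the group of twists that are trivial at all inputs before $x$. We claim that its image under evaluation at $x$ is $\Gamma_{W(x)}$.

If $W(x)\not\subseteq S_v$, then $x$ agrees on $S_v$ with an earlier input, so $h_v^x=\mathrm{id}$. Conversely, given $\tau\in\Gamma_{W(x)}$, apply it exactly on the inputs that agree with $x$ on $W(x)$. This is a twist, and it is trivial before $x$. The claim follows. Multiplying the indices along this chain of subgroups, the number of twists is
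$$\prod_x|\Gamma_{W(x)}|=|\Gamma|\prod_{W\ne\emptyset}|\Gamma_W|^{(Q-1)^{|W|}}.$$

For a fixed order of the concepts, the optimal models are $(\sigma h\cdot g,\ \beta^*\circ\sigma^{-1})$ with $\sigma\in\mathrm{Sym}(q)^k$. By Step (v), the pairs $(\sigma,h)$ and $(\sigma',h')$ give the same model exactly when $\tau=\sigma'^{-1}\sigma$ lies in $\Gamma$ and $h'=\tau h$. Each model therefore arises $|\Gamma|$ times. Multiplying by the $k!$ orders and subtracting the $k!(q!)^k$ relabelings of the ground truth proves (c). ∎

### A.4 Proof of Theorem 3.7

Counting connections gives $w_\ell d_\ell\le mw_{\ell-1}$. Widths therefore shrink by a factor of at least five. In particular, $n\ge5^L$, and there are at most $n$ non-input units. The distance between two functions is the fraction of inputs on which they differ.

Consider a layer with arbitrary wiring and tables $f_v$. Let $s,s'$ be assignments to a set $J$ of its inputs. Call a set $T$ of its units ***admissible*** if each has at least $\theta$ inputs outside $J$, and each input outside $J$ is read by at most $m$ of them. Let $T'\subseteq T$ consist of the units reading a position where $s$ and $s'$ differ. For uniform $y$ on the inputs outside $J$, consider
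$$\big((f_v(s,y))_{v\in T},\ (f_v(s',y))_{v\in T'}\big).\tag{6}$$
The layer is ***mixing*** if, for all $J,s,s'$ and all admissible $T$, this tuple takes every value with at least half its probability under the uniform distribution. A model is mixing if all its layers are. Relabelings preserve this property.

**Lemma A.5.** *Let $p=(nq)^2$. For any wiring with the given widths and fan-ins, uniformly random tables fail to be mixing with probability at most $\mu=q^{6n}4^{-p}$.*

*Proof.* Fix a layer, $J,s,s',T$ and a target value of (6). Its at most $2n$ coordinates use disjoint table entries, so they are independent random functions of $y$. Each has a domain of size at least $q^\theta$, and each free input occurs in at most $2m$ of them.

Let $q'\le q$ be the size of the layer's output alphabet. Put $\xi_j=q'\,\mathbf 1[\text{coordinate }j\text{ equals its target}]-1$. The ratio of the target's probability to its uniform probability is
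$$1+\sum_{I\ne\emptyset}X_I,\qquad X_I=\mathbb E_y\prod_{j\in I}\xi_j(y).$$

Expand $X_I^{2p}$ using independent points $y^1,\dots,y^{2p}$, and average over the tables. A term vanishes unless, for every $j\in I$, no entry of $\xi_j$ is queried exactly once. For a fixed $j$, this requires at least $p$ queries to repeat an earlier one. That has probability at most $\binom{2p}{p}(2p/q^\theta)^p\le(8p/q^\theta)^p$.

Finner's inequality [23] states that $\Pr[\bigcap_jE_j]\le\prod_j\Pr[E_j]^{1/r}$ when the events depend on independent variables, each used by at most $r$ events. Apply it with $r=2m$. Since $|\xi_j|\le q$ and $q^\theta\ge(10nq)^{6m}$,
$$\|X_I\|_{2p}\le\big(q\,(8p/q^\theta)^{1/(4m)}\big)^{|I|}\le(10n)^{-|I|}.$$
Hence $\|\sum_{I\ne\emptyset}X_I\|_{2p}\le e^{1/5}-1<1/4$. By Markov's inequality, the ratio is below $1/2$ with probability at most $4^{-p}$. There are at most $L(q^2+1)^{2n}\le q^{6n}$ choices of layer, assignments, set and target. ∎

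For a mixing ground truth, let $B_\ell$ be the function from layer $\ell$ to the label.

**Lemma A.6.** *Let $0\le\ell<L$. If $b\ne b'$ are assignments to a set of at most $4m^2\theta$ units of layer $\ell$, and $y$ is uniform on the other units, then*
$$\Pr_y[B_\ell(b,y)\ne B_\ell(b',y)]\ge4^{-(L-\ell)}.$$

*Proof.* Use downward induction. The whole next layer is admissible, and $T'$ is nonempty. By mixing, every pair of its values is at least half as likely as under the following procedure: draw a uniform vector, then resample its coordinates in $T'$. If $\ell=L-1$, the probability is thus at least $\frac12(1-1/|\mathcal Y|)\ge1/4$.

Otherwise, the probability that resampling $T'$ preserves the label is
$$\sum_{a\in\mathcal Y}\mathbb E\big[\Pr(B_{\ell+1}=a\mid\text{coordinates outside }T')^2\big].$$
By Jensen's inequality, this can only increase when $T'$ is reduced to one of its elements. Resampling one coordinate changes it with probability at least $1/2$. The induction hypothesis then gives the lower bound $\frac12\cdot\frac12\cdot4^{-(L-\ell-1)}$. ∎

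**Lemma A.7.** *Let the ground truth and a competitor both be mixing. If their distance $\eta$ is less than $2\eta_0$, then the competitor is a relabeling of the ground truth.*

*Proof.* We identify the layers from the bottom up. Suppose that, after relabeling, the models agree below a hidden layer $\ell$. Write $g_v$ and $f_v$ for their tables in layer $\ell$, and $B'_{\ell-1}$ for the competitor's counterpart of $B_{\ell-1}$. Mixing with $J=\emptyset$ in the lower layers gives
$$\operatorname{dist}(B_{\ell-1},B'_{\ell-1})\le2^{\ell-1}\eta.\tag{7}$$

**Step (i): an impossible configuration**. Put $r=m(\theta+1)$. We show that there are no ground-truth unit $v$ and assignments $s,s'$ to $S_v$ with all three of the following properties, where $D$ is the set of positions at which $s$ and $s'$ differ.

- The values $g_v(s)$ and $g_v(s')$ differ.
- The units of the two models that read a position in $D$ have at most $r$ distinct fields in total.
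- With probability at least $\frac12q^{-r}$ over $y$, the competitor's layer takes the same value on $(s,y)$ and $(s',y)$.

Suppose they exist. Let $J$ be the union of those fields, so that $|J|\le rd_\ell$. While some unmarked ground-truth unit has fewer than $\theta$ inputs outside $J$, mark it and add its inputs to $J$. If $t$ units are marked, counting their connections gives $td_\ell\le m(rd_\ell+t\theta)$. Since $m\theta\le d_\ell/2$, we get $t\le2mr\le4m^2\theta$.

Condition on the values of $y$ in the final set $J$. They determine whether the competitor's two values agree. They also fix two distinct assignments to the marked units. The unmarked units do not read $D$ and are admissible. By mixing and Lemma A.6, the two ground-truth labels differ with conditional probability at least $\frac12\,4^{-(L-\ell)}$.

When the competitor's two values agree and these labels differ, the competitor errs at one of the two points. Since $r\le d$,
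$$\operatorname{dist}(B_{\ell-1},B'_{\ell-1})\ge\tfrac14\,q^{-2d}\,4^{-(L-\ell)}.$$
With (7), this gives $\eta\ge q^{-2d}4^{-L}\ge2\eta_0$, a contradiction.

**Step (ii): the wiring**. Call a competing unit ***near*** $v$ if it has fewer than $\theta$ inputs outside $S_v$. All fields in the layer have equal size. By Assumption 3.6(3), a competing unit is therefore near at most one ground-truth unit.

Let an input $u$ of this layer have at most $m$ competing readers, and let $v$ be a ground-truth reader of $u$. We claim that some competing reader of $u$ is near $v$. By mixing, there are $s,s'$ differing only at $u$ with $g_v(s)\ne g_v(s')$. If no competing reader were near $v$, these readers would be admissible for $J=S_v$. They would all keep their values with probability at least $\frac12q^{-m}$, contradicting Step (i).

Every input thus has at least as many competing readers as ground-truth readers. This follows from the claim when it has at most $m$ competing readers, and is automatic otherwise. Both layers have $w_\ell d_\ell$ connections, so equality holds everywhere and the claim applies to every input.

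Each ground-truth unit $v$ now has a near unit. Since the widths are equal, it has exactly one. By the claim, that unit reads every $u\in S_v$. After reordering, the two layers therefore have the same fields.

**Step (iii): the tables**. Let $s,s'$ differ in at most $\theta+1$ positions, with $f_v(s)=f_v(s')$. At most $r$ units read these positions. Those other than $v$ are admissible for $J=S_v$, so in the competitor they all keep their values with probability at least $\frac12q^{-r}$. Step (i) forces $g_v(s)=g_v(s')$.

On each subcube of dimension $\theta+1$, the table $g_v$ is therefore a function of $f_v$. By mixing, $g_v$ takes all values on every subcube of dimension $\theta$. The function is thus a permutation, and it is determined by any $\theta$-dimensional subcube.

Fix $\theta$ free positions. Two of the resulting subcubes that differ in one fixed position lie in a common subcube of dimension $\theta+1$, so they have the same permutation. It follows that one permutation relates $f_v$ and $g_v$ everywhere. Relabeling completes the induction step.

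Once all hidden layers agree, the label tables have distance at most $2^{L-1}\eta<q^{-d_L}$. They are therefore equal. ∎

*Proof of Theorem 3.7.* Every wiring admits the same number $N$ of choices of tables, and there are at most $2^{n^2}$ wirings. By Lemma A.5, at most $2^{n^2}\mu N$ models are not mixing.

Fix one such model. Any two mixing ground truths at distance less than $\eta_0$ from it are at distance less than $2\eta_0$ from each other. By Lemma A.7, they are relabelings of one another. There are thus at most $(nq^q)^n$ of them.

Discard the ground truths that are not mixing, and those at distance less than $\eta_0$ from a model that is not mixing. Since $n\ge25$, the discarded fraction is at most
$$\big(1+2^{n^2}(nq^q)^n\big)\,q^{6n}\,4^{-(nq)^2}\le2^{-n}.$$
For each remaining ground truth, every competitor with error below $\eta_0$ is mixing. Lemma A.7 applies to it. ∎

### A.5 Proofs of Proposition 4.1 and Corollary 4.2

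*Proof of Proposition 4.1.* Sample all table entries independently in advance. Each input uses one entry per unit, so the model's label distribution is the mixture of the resulting deterministic models. Maximum likelihood requires the correct label with probability one on every input. Every realization of positive probability is therefore optimal, and hence a relabeling of the ground truth.

If an entry of a unit $v$ is not deterministic, two such realizations differ in that entry alone. Because the fields are distinct, their common wiring determines which ground-truth unit each unit represents. Their common lower tables determine the value permutations below $v$.

If $v$ is the label, its two tables must then be equal. Otherwise, they differ by a permutation of the output values. By (1), or by mixing, every value occurs in at least two entries. In neither case can the tables differ in exactly one entry. ∎

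*Proof of Corollary 4.2.* Fix a model with noiseless error $\eta\ge\eta_0$. On one example, its loss minus that of the ground truth is $1$ with probability $\eta(1-\nu)$, is $-1$ with probability $\eta\nu$, and is $0$ otherwise. By the Chernoff bound, it ties or beats the ground truth on $M$ examples with probability at most
$$\big(1-\eta+2\eta\sqrt{\nu(1-\nu)}\big)^M\le\exp\big(-M\eta_0(1-2\nu)^2/2\big).$$
The natural logarithm of the number of models is at most $n^2+nq^d\ln q$. By a union bound, with probability at least $1-\delta$, every minimizer has error below $\eta_0$. Theorem 3.7 concludes the proof. ∎
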